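\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{\textbf{A Short Convergence Proof for an Inexact Regularized
Proximal Newton Method without Line Search}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} In this paper, we give a short proof of the main theorem of
vom Dahl and Kanzow on their inexact regularized proximal Newton method: under a
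local H\"olderian error bound, the whole sequence of iterates converges, and the
residuals tend to zero superlinearly. We treat the nearest strongly stationary
point as a second inexact solution of the Newton subproblem, so that one estimate
bounds both the step and the new residual. A Lyapunov function then keeps the
iterates in the region where the error bound holds and, at the same time, proves
their convergence. The algorithm, the assumptions and the rates are unchanged.
The same tools also give a short proof of global convergence.

\section{Introduction}

This paper concerns a Newton-type method for composite problems of the form
\begin{equation}\label{problem}
  \min_{x\in\R^n} F(x):=f(x)+\varphi(x), \qquad f(x):=\psi(Ax-b).
\end{equation}
Here $A\in\R^{m\times n}$, $b\in\R^m$, and the functions
$\psi\colon\R^m\to\R\cup\{\infty\}$ and $\varphi\colon\R^n\to\R\cup\{\infty\}$
are proper and lower semicontinuous. We work throughout under the hypotheses of
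\cite{DK}.

\begin{assumption}\label{ass:general}
\begin{enumerate}[(a)]
\item For some closed set $\Omega\supseteq\dom\varphi$, the function $\psi$ is of
  class $C^2$ on an open neighborhood of $A(\Omega)-b$.
\item The function $\varphi$ is convex, and its restriction to $\dom\varphi$ is
  continuous.
\item The infimum of $F$ is finite.
\end{enumerate}
\end{assumption}

\noindent
Thus $f$ is of class $C^2$ near $\Omega$, with
$\nabla^2f(x)=A^\top\nabla^2\psi(Ax-b)A$. We do not assume that $f$ is convex,
that $F$ is coercive, or that $\nabla f$ is globally Lipschitz continuous.

Vom Dahl and Kanzow \cite{DK} solve \eqref{problem} by a proximal Newton method
which either accepts a step in full, or rejects it and increases a regularization
parameter. Their main result \cite[Theorem~18 and Corollary~19]{DK} gives
convergence of the iterates and superlinear rates near possibly nonisolated
solutions. Our purpose is to prove this result by a simpler argument.

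\subsection{Related Work}

The analysis of Newton-type methods under an error bound usually starts by
showing that the step is at most a multiple of the distance to the solution set.
Yamashita and Fukushima \cite{YF} argued in this way for the Levenberg--Marquardt
method, and Fischer \cite{Fischer} built a framework for generalized equations on
such a bound. We follow the same plan. For regularized proximal Newton methods
with convex $f$, it was carried out by Yue et al.\ \cite{YZS} under the
Luo--Tseng error bound, and by Mordukhovich et al.\ \cite{MYZZ} under metric
$q$-subregularity. Liu et al.\ \cite{LPWY} treated the nonconvex problem
\eqref{problem}; the Hessian modification and the strongly stationary points used
below are due to them. These three methods employ a line search. The method of
\cite{DK} instead adapts the regularization parameter, following Ueda and
Yamashita \cite{UY} and Lechner \cite{Lechner}.

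The proof of the main theorem in \cite{DK} rests on ten lemmas. It bounds the
step by way of the exact solution of the subproblem, and it contains three
separate monotonicity arguments (Lemmas~8, 14 and~16 there). An induction with a
geometric series for the path length keeps the iterates near an accumulation
point, and a further argument shows that they converge to it.

The closest later work known to us is that of Lee and Wright
\cite[Section~2]{LW}. They already bound the step without the exact subproblem
solution, by a monotonicity argument at a shifted point. They then estimate the
new residual separately, and obtain convergence from a geometric series and the
Cauchy criterion. Their results cover generalized equations, H\"older continuous
Jacobians and a wider range of exponents. However, their local theory takes every
step and assumes the error bound on an entire sublevel set of the residual, and
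their globalization is a line search for convex $f$. To obtain the theorem of
\cite{DK}, one must in addition verify the acceptance tests and keep the iterates
near the one point at which the error bound is assumed.

\subsection{Our Contributions}

Theorem~\ref{thm:main} and Corollary~\ref{cor:dist} below contain
\cite[Theorem~18 and Corollary~19]{DK}, for the same algorithm and the full range
of its parameters. No result of \cite{DK} is used in their proofs. The
simplification has three sources.

\begin{enumerate}[(i)]
\item \emph{One estimate controls the step and the new residual.} We bound the
  difference between the residual maps of problem \eqref{problem} and of the
  subproblem. At the nearest strongly stationary point, this bound says that the
  point almost solves the subproblem, so it is close to the computed solution. At
  the computed solution, the same bound gives the rate (Lemma~\ref{lem:step}).
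  The only monotonicity argument in the paper is the one in
  Lemma~\ref{lem:twopoint}.
\item \emph{A Lyapunov function replaces the path-length argument.} Let $x^*$ be
  the accumulation point, $r$ the residual map, and $\delta$ the exponent in the
  regularization parameter. Then
  \[
    V(x):=\|x-x^*\|+\|r(x)\|^\delta
  \]
  is eventually nonincreasing along the iterates. This confines them to a
  neighborhood of $x^*$ and turns convergence of a subsequence into convergence
  of the sequence. The proof of Theorem~\ref{thm:main} therefore needs no series,
  no inner and outer ball, and no Cauchy argument.
\item \emph{One acceptance criterion serves the local and the global theory}
  (Lemma~\ref{lem:accept}). With it, \cite[Theorems~10 and~11]{DK} follow from a
  single short argument.
\end{enumerate}

\noindent
The tools themselves have a history. Lemma~\ref{lem:twopoint} is a two-point form
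of the classical error bound for strongly monotone problems, cf.\ Pang
\cite{Pang}, and the calculation behind it appears for one particular pair of
points in \cite[Lemma~8]{DK}. The decrease of $V$ comes from bounding a step by
the decrease of a scalar quantity, as with the majorizing sequences of the
Newton--Kantorovich theory \cite{Ortega} and in Caristi's fixed point theorem
\cite{Caristi}.

The main theorem needs only Lemmas~\ref{lem:twopoint}, \ref{lem:K},
\ref{lem:accept} and~\ref{lem:step}. It does not depend on
Section~\ref{sec:global}, which recovers the global results of \cite{DK}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $B_\varepsilon(x)$
for a closed ball, $[x,y]$ for a line segment, and $t_+:=\max\{t,0\}$. For
symmetric matrices, $M\succeq N$ means that $M-N$ is positive semidefinite, and
$\lambda_{\min}(M)$ is the smallest eigenvalue of $M$. Recall that
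$|\lambda_{\min}(M)-\lambda_{\min}(N)|\le\|M-N\|$. A nonnegative sequence
$\{s_k\}$ \emph{converges to $0$ at the rate} $\rho>1$ if $s_k\to0$ and
$s_{k+1}\le Cs_k^\rho$ for some $C>0$ and all large $k$.

\section{Preliminaries}

We use three standard facts from convex analysis, see \cite{BC}. The
subdifferential $\partial\varphi$ is monotone. The proximity operator
$\prox_\varphi(x):=\operatorname{argmin}_y\{\varphi(y)+\frac12\|y-x\|^2\}$ is
nonexpansive on $\R^n$. Finally,
\begin{equation}\label{eq:prox}
  y=\prox_\varphi(x)\quad\Longleftrightarrow\quad x-y\in\partial\varphi(y).
\end{equation}

A point $x\in\dom\varphi$ is \emph{stationary} if
$-\nabla f(x)\in\partial\varphi(x)$, and \emph{strongly stationary} if also
$\nabla^2\psi(Ax-b)\succeq0$. Fix $a\ge1$ and define two continuous maps on
$\Omega$ by
\[
  r(x):=x-\prox_\varphi\big(x-\nabla f(x)\big),\qquad
  \Lambda(x):=a\big[-\lambda_{\min}\big(\nabla^2\psi(Ax-b)\big)\big]_+ .
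\]
By \eqref{eq:prox}, the stationary points are the zeros of $r$. Hence the
strongly stationary points form the closed set
\[
  X^*=\{x\in\Omega\mid r(x)=0,\ \Lambda(x)=0\}\subseteq\dom\varphi .
\]

Our first lemma says that the residual map of a strongly convex subproblem is
bi-Lipschitz.

\begin{lemma}\label{lem:twopoint}
Let $g\in\R^n$, let $G$ be symmetric with $G\succeq\mu I$ for some $\mu>0$, and
put $R(x):=x-\prox_\varphi(x-g-Gx)$. Then, for all $y,z\in\R^n$,
\[
  \frac{\mu}{1+\|G\|}\,\|y-z\|\le\|R(y)-R(z)\|\le(1+\|G\|)\,\|y-z\|.
\]
\end{lemma}

\begin{proof}
Put $u:=y-z$ and $w:=R(y)-R(z)$. By \eqref{eq:prox}, we have
$R(x)-g-Gx\in\partial\varphi(x-R(x))$ for every $x$. Monotonicity gives
$\langle w-Gu,u-w\rangle\ge0$, and hence
\[
  \|w\|^2+\mu\|u\|^2\le\langle w,(I+G)u\rangle\le(1+\|G\|)\,\|w\|\,\|u\|.
\]
Dropping one or the other term on the left yields the two bounds.
\end{proof}

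\section{The Algorithm and its Basic Properties}

We recall the method of \cite{DK}. Given $x^k\in\dom\varphi$ and $\mu_k>0$, put
$r_k:=\|r(x^k)\|$ and
\[
  G_k:=\nabla^2f(x^k)+\Lambda(x^k)A^\top A+\mu_kI .
\]
Then $G_k\succeq\mu_kI$, because $\nabla^2\psi(Ax^k-b)+\Lambda(x^k)I\succeq0$.
The Newton model and its regularization are given by
\begin{align*}
  q_k(x^k+d)&:=f(x^k)+\nabla f(x^k)^\top d+\tfrac12d^\top\nabla^2f(x^k)d
     +\varphi(x^k+d),\\
  \hat q_k(x^k+d)&:=f(x^k)+\nabla f(x^k)^\top d+\tfrac12d^\top G_kd
     +\varphi(x^k+d).
\end{align*}
The subproblem is to minimize $\hat q_k$. Its residual map
\[
  R_k(x):=x-\prox_\varphi\big(x-\nabla f(x^k)-G_k(x-x^k)\big)
\]
has the form considered in Lemma~\ref{lem:twopoint}, and $R_k(x^k)=r(x^k)$. An
inexact solution $\hat x^k=x^k+d^k$ of the subproblem has to satisfy
\begin{equation}\label{eq:inexact}
  \|R_k(\hat x^k)\|\le\theta\min\{r_k,r_k^{1+\tau}\}
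  \quad\text{and}\quad
  F(x^k)-\hat q_k(\hat x^k)\ge\frac{\alpha\mu_k}{2}\|d^k\|^2 .
\end{equation}
It is judged by the quantities
\[
  \ared_k:=F(x^k)-F(\hat x^k),\qquad
  \pred_k:=F(x^k)-q_k(\hat x^k),\qquad
  \rho_k:=\ared_k/\pred_k .
\]

\begin{algorithm}[H]
\caption{The method of vom Dahl and Kanzow \cite{DK}}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in\dom\varphi$; $0<c_1<c_2<1$; $0<\sigma_1<1<\sigma_2$;
  $\eta,\theta,\alpha\in(0,1)$; $a\ge1$; $0<\nu_{\min}\le\nu_0\le\overline\nu$;
  $\delta\in(0,1]$; $\tau\ge\delta$; $p_{\min}\in(0,\frac12)$; $\kappa>1+\delta$.
\State Put $\overline r_0:=r_0$.
\For{$k=0,1,2,\dots$}
  \State Put $\mu_k:=\nu_k\overline r_k^{\,\delta}$ and find $\hat x^k=x^k+d^k$
    with \eqref{eq:inexact}.
  \If{$\rho_k>c_1$ and
    $\pred_k>p_{\min}(1-\theta)\|d^k\|\min\{r_k,r_k^\kappa\}$}
    \State Put $x^{k+1}:=\hat x^k$. \Comment{accepted}
    \State Put $\nu_{k+1}:=\begin{cases}
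      \min\{\nu_k,\overline\nu\}&\text{if }\rho_k\le c_2,\\
      \min\{\max\{\sigma_1\nu_k,\nu_{\min}\},\overline\nu\}&\text{otherwise.}
      \end{cases}$
  \Else
    \State Put $x^{k+1}:=x^k$ and $\nu_{k+1}:=\sigma_2\nu_k$. \Comment{rejected}
  \EndIf
  \State Put $\overline r_{k+1}:=r_{k+1}$ if $r_{k+1}\le\eta\overline r_k$, and
    $\overline r_{k+1}:=\overline r_k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent
The accepted iterations are those called successful or highly successful in
\cite{DK}. As usual, we assume that $r_k>0$ for all $k$, since otherwise the
method has found a stationary point and stops.

The method is well defined. Indeed, $\hat q_k$ is strongly convex with modulus
$\mu_k$ and $\hat q_k(x^k)=F(x^k)$, so its minimizer satisfies
\eqref{eq:inexact}. For any $\hat x^k$ with \eqref{eq:inexact}, the first
condition and Lemma~\ref{lem:twopoint}, applied to $x^k$ and $\hat x^k$, give
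\begin{equation}\label{eq:rd}
  (1-\theta)r_k\le(1+\|G_k\|)\,\|d^k\|,
\end{equation}
so that $d^k\ne0$. The second condition gives $\hat x^k\in\dom\varphi$ and
\begin{equation}\label{eq:pred}
  \pred_k\ge\hat q_k(\hat x^k)-q_k(\hat x^k)\ge\frac{\mu_k}{2}\|d^k\|^2>0 .
\end{equation}

The next lemma determines the size of $\mu_k$ on the index set
\[
  \K:=\{0\}\cup\{k\ge1\mid r_k\le\eta\overline r_{k-1}\}.
\]

\begin{lemma}\label{lem:K}
Every $k\in\K$ satisfies $\overline r_k=r_k$ and
$\nu_{\min}r_k^\delta\le\mu_k\le\overline\nu r_k^\delta$.
\end{lemma}

\begin{proof}
The updates show that $\overline r_k=r_k$ for $k\in\K$ and that
$\nu_k\ge\nu_{\min}$ for all $k$. Moreover, $r_k>\eta\overline r_k$ for all $k$:
this is clear for $k\in\K$, and otherwise
$r_k>\eta\overline r_{k-1}=\eta\overline r_k$. Hence $k+1\in\K$ implies
$r_{k+1}<r_k$, so that iteration $k$ was accepted and
$\nu_{k+1}\le\overline\nu$. Since also $\nu_0\le\overline\nu$, the claim follows.
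\end{proof}

\noindent
We close this section with a sufficient condition for acceptance. It involves
\[
  \omega_k:=\max_{\xi\in[x^k,\hat x^k]}\|\nabla^2f(\xi)-\nabla^2f(x^k)\| .
\]

\begin{lemma}\label{lem:accept}
Iteration $k$ is accepted if
\[
  \omega_k<(1-c_1)\mu_k\quad\text{and}\quad
  2p_{\min}(1+\|G_k\|)\min\{1,r_k^{\kappa-1}\}<\mu_k .
\]
\end{lemma}

\begin{proof}
Taylor's theorem, the first condition and \eqref{eq:pred} give
\[
  \pred_k-\ared_k=F(\hat x^k)-q_k(\hat x^k)\le\frac{\omega_k}{2}\|d^k\|^2
  <(1-c_1)\,\pred_k ,
\]
that is, $\rho_k>c_1$. Furthermore,
\[
  \pred_k>p_{\min}(1+\|G_k\|)\|d^k\|^2\min\{1,r_k^{\kappa-1}\}
  \ge p_{\min}(1-\theta)\|d^k\|\min\{r_k,r_k^\kappa\},
\]
where the first inequality comes from \eqref{eq:pred} and the second condition,
and the last one from \eqref{eq:rd}.
\end{proof}

\section{Global Convergence Results}\label{sec:global}

Here we recover \cite[Theorems~10--12]{DK}. As in that paper, the starting point
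is the inequality
\begin{equation}\label{eq:descent}
  F(x^k)-F(x^{k+1})\ge
  c_1p_{\min}(1-\theta)\min\{r_k,r_k^\kappa\}\,\|x^{k+1}-x^k\| ,
\end{equation}
which follows from the two tests if iteration $k$ is accepted, and is trivial
otherwise. In particular, $\{F(x^k)\}$ converges by
Assumption~\ref{ass:general}(c).

\begin{theorem}\label{thm:global}
The set $\K$ is infinite, and $r_k\to0$ along $\K$. In particular, infinitely
many iterations are accepted, and $\liminf_{k\to\infty}\|r(x^k)\|=0$.
\end{theorem}

\begin{proof}
Suppose that $\K$ is finite. Then there is $\overline r>0$ such that
$\overline r_k=\overline r$ and $r_k>\eta\overline r$ for all large $k$, and we
consider only such $k$. By \eqref{eq:descent}, we have
$\sum_k\|x^{k+1}-x^k\|<\infty$, so $\{x^k\}$ converges to a point of $\Omega$.
Hence $\{r_k\}$ is bounded, and $1+\|G_k\|\le M+\mu_k$ for some constant $M$.
Lemma~\ref{lem:twopoint} gives $\|d^k\|\le(1+M/\mu_k)(1+\theta)r_k$, which is
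bounded because $\mu_k\ge\nu_{\min}\overline r^{\,\delta}$. The segments
$[x^k,\hat x^k]$ thus lie in a compact subset of $\Omega$, and $\{\omega_k\}$ is
bounded.

Since $2p_{\min}<1$, Lemma~\ref{lem:accept} now shows that iteration $k$ is
accepted whenever $\mu_k$ exceeds a fixed threshold. A rejection multiplies
$\mu_k$ by $\sigma_2$, and an acceptance does not increase it. Therefore
$\{\mu_k\}$ is bounded, and infinitely many iterations are accepted. Along these,
$d^k=x^{k+1}-x^k\to0$, so $r_k\to0$ by \eqref{eq:rd}. This contradicts
$r_k>\eta\overline r$.

Hence $\K$ is infinite. Consecutive elements $k<l$ of $\K$ satisfy
$r_l\le\eta\overline r_{l-1}=\eta r_k$, which gives the remaining claims.
\end{proof}

\noindent
Under uniform continuity, the standard trust-region argument, also used in
\cite{DK,Lechner}, extends this to the whole sequence.

\begin{theorem}
If $\nabla f$ is uniformly continuous on a set containing $\{x^k\}$, then
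$r_k\to0$, and all accumulation points of $\{x^k\}$ are stationary.
\end{theorem}

\begin{proof}
Fix $t\in(0,1)$. By Theorem~\ref{thm:global}, there is a first index $l_k\ge k$
with $r_{l_k}\le t$. Summing \eqref{eq:descent} from $k$ to $l_k-1$ gives
\[
  c_1p_{\min}(1-\theta)t^\kappa\|x^{l_k}-x^k\|\le F(x^k)-F(x^{l_k})\to0 .
\]
Since $r$ is uniformly continuous on the set of iterates,
$\limsup_{k\to\infty}r_k\le t$. As $t$ was arbitrary, $r_k\to0$. The last claim
follows from the continuity of $r$ on $\Omega$.
\end{proof}

\section{Local Superlinear Convergence}\label{sec:local}

We turn to the main theorem. Its hypotheses are those of
\cite[Assumption~2]{DK}.

\begin{assumption}\label{ass:local}
There are $x^*\in X^*$ and $\varepsilon,L_\psi,\beta>0$ such that, with
$U:=B_\varepsilon(x^*)\cap\dom\varphi$,
\begin{enumerate}[(a)]
\item $x^*$ is an accumulation point of $\{x^k\}_{k\in\K}$;
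\item $\|\nabla^2\psi(Ax-b)-\nabla^2\psi(Ay-b)\|\le L_\psi\|Ax-Ay\|$ for all
  $x,y\in U$;
\item $\beta\dist(x,X^*)\le\|r(x)\|^q$ for all $x\in U$, with an exponent
  $q>\max\{\delta,1-\delta\}$.
\end{enumerate}
\end{assumption}

\noindent
By (b), the maps $\nabla^2f$ and $\Lambda$ are Lipschitz continuous on the
bounded convex set $U$. In particular, $\nabla^2f$ is bounded there, so
$\nabla f$ and $r$ are Lipschitz continuous on $U$ as well. Let $L$ be a common
Lipschitz constant of $r$, $\nabla^2f$ and $\|A\|^2\Lambda$ on $U$, and put
$\Delta_k:=\dist(x^k,X^*)$.

In this section, $s_k=O(t_k)$ means that, for some $C>0$, the inequality
$s_k\le Ct_k$ holds for all $k\in\K$ with $x^k$ sufficiently close to $x^*$. We
write $s_k=o(t_k)$ if this is true for every $C>0$, the required closeness
depending on $C$. This convention does not presuppose that $\{x^k\}$ converges.
Since $r(x^*)=0$, we have $r_k=o(1)$. Lemma~\ref{lem:K} and
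Assumption~\ref{ass:local}(c), in which $q>\delta$, therefore give
\begin{equation}\label{eq:scales}
  \|G_k\|=O(1)\qquad\text{and}\qquad \Delta_k=O(r_k^q)=o(\mu_k).
\end{equation}

The following lemma contains all that we need to know about a single step.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:local}, we have
\[
  r_k=O(\Delta_k),\qquad \|d^k\|=O(\Delta_k),\qquad
  \|r(\hat x^k)\|=O\big(r_k^{1+\tau}+r_k^\delta\Delta_k\big).
\]
\end{lemma}

\begin{proof}
Let $\widetilde x^k$ be a point of $X^*$ nearest to $x^k$. Since
$\Delta_k\le\|x^k-x^*\|$, both points lie in $U$ when $x^k$ is close to $x^*$. As
$r$ and $\Lambda$ vanish at $\widetilde x^k$, we get $r_k\le L\Delta_k$ and
$\|A\|^2\Lambda(x^k)\le L\Delta_k$. Hence every $y\in U$ satisfies
\begin{equation}\label{eq:compare}
\begin{split}
  \|R_k(y)-r(y)\|&\le\|\nabla f(y)-\nabla f(x^k)-G_k(y-x^k)\|\\
  &\le\big(L\|y-x^k\|+L\Delta_k+\mu_k\big)\|y-x^k\|,
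\end{split}
\end{equation}
where the first inequality is the nonexpansiveness of $\prox_\varphi$, and the
second uses Taylor's theorem and the definition of $G_k$.

Taking $y=\widetilde x^k$ in \eqref{eq:compare} and using \eqref{eq:scales}, we
find $\|R_k(\widetilde x^k)\|=O(\mu_k\Delta_k)$. The computed point obeys the same
bound: \eqref{eq:inexact}, $\tau\ge\delta$ and Lemma~\ref{lem:K} give
$\|R_k(\hat x^k)\|\le r_k^{1+\delta}=O(\mu_k\Delta_k)$. Lemma~\ref{lem:twopoint},
applied to these two points, yields
\[
  \|d^k\|\le\Delta_k+\|\hat x^k-\widetilde x^k\|
  \le\Delta_k+\frac{1+\|G_k\|}{\mu_k}\,\|R_k(\hat x^k)-R_k(\widetilde x^k)\|
  =O(\Delta_k).
\]
In particular, $\hat x^k\in U$ when $x^k$ is close to $x^*$. Taking now
$y=\hat x^k$ in \eqref{eq:compare}, we obtain
\[
  \|r(\hat x^k)\|\le\|R_k(\hat x^k)\|+O(\mu_k\Delta_k)
  =O\big(r_k^{1+\tau}+r_k^\delta\Delta_k\big),
\]
again by \eqref{eq:scales}, \eqref{eq:inexact} and Lemma~\ref{lem:K}.
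\end{proof}

\noindent
We can now prove the main theorem, \cite[Theorem~18]{DK}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:local}, we have $x^k\to x^*$, and $\{\|r(x^k)\|\}$
converges to $0$ at the rate $\rho:=\min\{1+\tau,\delta+q\}>1$. Moreover, all
sufficiently late iterations belong to $\K$ and are accepted.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:step} and $\Delta_k=O(r_k^q)$ give
\begin{equation}\label{eq:rate}
  \|d^k\|=O(r_k^q)=o(r_k^\delta)\qquad\text{and}\qquad
  \|r(\hat x^k)\|=O(r_k^\rho)=o(r_k).
\end{equation}
Since $\omega_k=O(\|d^k\|)$ and $\kappa-1>\delta$, both $\omega_k$ and
$(1+\|G_k\|)r_k^{\kappa-1}$ are $o(r_k^\delta)$, hence $o(\mu_k)$. By
Lemma~\ref{lem:accept} and \eqref{eq:rate}, there is thus a radius $\gamma>0$ such
that every iteration $k\in\K$ with $\|x^k-x^*\|\le\gamma$ is accepted and
satisfies
\[
  r_{k+1}\le\eta r_k\qquad\text{and}\qquad
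  \|x^{k+1}-x^k\|+r_{k+1}^\delta\le r_k^\delta .
\]
The first inequality says that $k+1\in\K$, because $\overline r_k=r_k$. The
second, together with the triangle inequality, shows that
$V(x)=\|x-x^*\|+\|r(x)\|^\delta$ does not increase. Therefore
\begin{equation}\label{eq:lyapunov}
  k\in\K,\quad V(x^k)\le\gamma\qquad\Longrightarrow\qquad
  k+1\in\K,\quad V(x^{k+1})\le V(x^k).
\end{equation}
By Assumption~\ref{ass:local}(a), $V(x^k)$ tends to $0$ along a subsequence in
$\K$. So the premise of \eqref{eq:lyapunov} holds for some index, and then for
all later ones. From that index on, all iterations are accepted and $\{V(x^k)\}$
is nonincreasing. Having a null subsequence, it tends to $0$. Thus $x^k\to x^*$
and $r_k\to0$, and the rate is given by \eqref{eq:rate}.
\end{proof}

\noindent
For the distance to $X^*$, the next statement is \cite[Corollary~19]{DK}. We add
the usual consequence for the iterates themselves; see \cite{LPWY} for the line
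search counterpart.

\begin{corollary}\label{cor:dist}
Let Assumption~\ref{ass:local} hold, and let in addition $q>1/(1+\delta)$. Then
$\{\dist(x^k,X^*)\}$ and $\{\|x^k-x^*\|\}$ converge to $0$ at the rate
$(1+\delta)q>1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the estimates of Lemma~\ref{lem:step} hold for all
large $k$, with $\hat x^k=x^{k+1}$. Together with the error bound and
$\tau\ge\delta$, they give
$\beta\Delta_{k+1}\le r_{k+1}^q=O\big(\Delta_k^{(1+\delta)q}\big)$. In particular,
$\Delta_{k+1}\le\Delta_k/2$ for large $k$. Hence
$\Delta_k\le\|x^k-x^*\|\le\sum_{j\ge k}\|d^j\|=O(\Delta_k)$, so the rate carries
over to $\{\|x^k-x^*\|\}$.
\end{proof}

\section{Final Remarks}

We have derived the main theorem of \cite{DK} from the two-point estimate in
Lemma~\ref{lem:twopoint}, the comparison \eqref{eq:compare} and the Lyapunov
function $V$. The proof shows what each condition on $q$ is for. The condition
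$q>\delta$ makes the step, the Taylor error and the Hessian modification small
relative to $\mu_k$, while $q>1-\delta$ makes the new residual small relative to
the old one.

It also shows that the Lipschitz condition in Assumption~\ref{ass:local}(b) can be
weakened to a H\"older condition with any exponent $p\in(\delta/q,1]$. The map $r$
is then still Lipschitz continuous on $U$, the bracket in \eqref{eq:compare}
becomes $L\|y-x^k\|^p+L\Delta_k^p+\mu_k$, and $\omega_k=O(\|d^k\|^p)$. Since
$\Delta_k^p=O(r_k^{pq})=o(\mu_k)$, all results of Section~\ref{sec:local} follow
as before. For the iteration without acceptance tests, H\"older continuous
Hessians were treated earlier in \cite{LW}.

\begin{thebibliography}{99}

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Second edition, Springer, 2017.

\bibitem{Caristi} J.~Caristi.
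Fixed point theorems for mappings satisfying inwardness conditions.
\emph{Trans. Amer. Math. Soc.} 215 (1976), 241--251.

\bibitem{DK} S.~vom Dahl and C.~Kanzow.
An inexact regularized proximal Newton method without line search.
arXiv:2404.02635, 2024. Statement numbers refer to the version of April 2024.

\bibitem{Fischer} A.~Fischer.
Local behavior of an iterative framework for generalized equations with
nonisolated solutions. \emph{Math. Program.} 94 (2002), 91--124.

\bibitem{Lechner} T.~Lechner.
\emph{Proximal Methods for Nonconvex Composite Optimization Problems}.
PhD thesis, University of W\"urzburg, 2022.

\bibitem{LW} C.-P. Lee and S.~J. Wright.
Revisiting superlinear convergence of proximal Newton-like methods to degenerate
solutions. arXiv:2602.10470, version of December 2026.

\bibitem{LPWY} R.~Liu, S.~Pan, Y.~Wu, and X.~Yang.
An inexact regularized proximal Newton method for nonconvex and nonsmooth
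optimization. \emph{Comput. Optim. Appl.} 88 (2024), 603--641.

\bibitem{MYZZ} B.~S. Mordukhovich, X.~Yuan, S.~Zeng, and J.~Zhang.
A globally convergent proximal Newton-type method in nonsmooth convex
optimization. \emph{Math. Program.} 198 (2023), 899--936.

\bibitem{Ortega} J.~M. Ortega.
The Newton--Kantorovich theorem. \emph{Amer. Math. Monthly} 75 (1968), 658--660.

\bibitem{Pang} J.-S. Pang.
A posteriori error bounds for the linearly-constrained variational inequality
problem. \emph{Math. Oper. Res.} 12 (1987), 474--484.

\bibitem{UY} K.~Ueda and N.~Yamashita.
A regularized Newton method without line search for unconstrained optimization.
\emph{Comput. Optim. Appl.} 59 (2014), 321--351.

\bibitem{YF} N.~Yamashita and M.~Fukushima.
On the rate of convergence of the Levenberg--Marquardt method.
\emph{Computing Suppl.} 15 (2001), 239--249.

\bibitem{YZS} M.-C. Yue, Z.~Zhou, and A.~M.-C. So.
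A family of inexact SQA methods for non-smooth convex minimization with provable
convergence guarantees based on the Luo--Tseng error bound property.
\emph{Math. Program.} 174 (2019), 327--358.

\end{thebibliography}
\end{document}
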